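# Limits of Conservative Iterates and Basins of Attraction, with Applications to Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which basins of attraction a non-convex loss can have if every iterate of its gradient descent map is a conservative vector field. We give a complete answer for learning rates below the inverse smoothness constant, assuming that orbits are bounded. Gradient descent then always converges, and the possible limit maps are exactly the nearest-subgradient maps of an explicit class of convex functions. For Morse losses, the stable and unstable manifolds are the open cells of a power diagram and of its dual subdivision, which must be well-centered. Conversely, every well-centered subdivision arises from an infinitely differentiable loss with conservative iterates. As a consequence, every combinatorial type of 3-polytope occurs as the closure of an unstable manifold, while some type of 4-polytope never does. Finally, we show that federated averaging cannot cycle when clients with such losses train to convergence.

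## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a loss and let $V=I-\gamma\nabla f$ be its gradient descent map. Following Charles and Rush (2021), we call $V$ *$k$-conservative* if the $k$-fold composition $V^k$ is a gradient, and *$\infty$-conservative* if this holds for all $k\geq1$. Their examples include non-convex losses. However, their quadratic, coordinatewise and orthogonal generalized linear losses are all sums of univariate functions in orthonormal coordinates, so for small $\gamma$ their basins of attraction are boxes. We determine which other landscapes are possible.

**Notation.** We write $J(V)$ for the Jacobian of $V$, $Z$ for the set of critical points of $f$, and $V^\infty(x)=\lim_kV^k(x)$ when the limit exists. For $p\in Z$ and invertible $V$, the stable and unstable sets are
$$W^s(p)=\{x:V^k(x)\to p\},\qquad W^u(p)=\{x:V^{-k}(x)\to p\}.$$
A *Morse loss* is a $\mathcal C^2$ function with finitely many critical points, all non-degenerate. Relative interiors are denoted by $\operatorname{ri}$.

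For a convex function $G:\mathbb R^n\to\mathbb R$, let $\partial G$ be its subdifferential and $G^*$ its conjugate. We use the following facts freely (Rockafellar, 1970). The sets $\partial G(x)$ are non-empty, convex and locally bounded, and the graph of $\partial G$ is closed and monotone. We have $y\in\partial G(x)$ exactly when $G(x)+G^*(y)=\langle x,y\rangle$. For fixed $y$, the set of such $x$ is closed and convex. Finally, we let $R_G(x)$ be the point of $\partial G(x)$ nearest to $x$.

**Summary.** Our first question concerns the outcome of training.

**Question 1.** *Which maps arise as $V^\infty$ for an $\infty$-conservative gradient descent map $V$?*

The answer involves the following class of functions.

**Definition 1.** A convex function $G:\mathbb R^n\to\mathbb R$ is *centered* if for every $x$ there is a point $p$ with
$$p\in\partial G(x)\subseteq\partial G(p).\tag{1}$$

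If (1) holds, then $\langle y,x-p\rangle=G(x)-G(p)$ for every $y\in\partial G(x)$, including $y=p$. Thus $x-p$ is orthogonal to $\partial G(x)-p$, and necessarily $p=R_G(x)$.

For small learning rates and bounded orbits, we show that the maps in Question 1 are exactly the maps $R_G$ with $G$ centered (Theorems 5 and 9). The losses used for the converse have Lipschitz gradients but need not be smoother. This prompts a finer question.

**Question 2.** *Which arrangements of minimizers, saddles and basins occur for $\mathcal C^\infty$ Morse losses with $\infty$-conservative gradient descent maps?*

They are exactly those given by the *well-centered* subdivisions of Section 3.1 (Theorems 10 and 12). To our knowledge, neither question has been considered before. We discuss related work alongside the results.

## 2. Connections to Federated Learning

Suppose that clients $c=1,\dots,C$ have losses $f_c$, and put $V_c=I-\gamma\nabla f_c$. With $k$ local steps and server learning rate $\eta$, the deterministic form of FedAvg (McMahan et al., 2017) is
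$$x_{t+1}=x_t-\eta V_s(x_t),\qquad V_s=I-\frac1C\sum_{c=1}^CV_c^k.\tag{2}$$
Charles and Rush (2021) observe that (2) is gradient descent on a surrogate loss whenever each $V_c$ is $k$-conservative. They also construct closed server orbits from two non-convex clients that train to convergence.

In that regime, the server sees a client only through the map $V_c^\infty$. Question 1 therefore asks how a client with conservative iterates can appear to the server. Our results give the following principle.

> *A client with conservative iterates returns the critical point nearest to the broadcast model, after a fixed weight for each critical point is added to the squared distance.*

We return to its consequences in Section 6.

## 3. Examples of Centered Functions

**Projections.** Let $K$ be non-empty, closed and convex, and let $G(x)=\frac12\|x\|^2-\frac12\operatorname{dist}(x,K)^2$. Then $\nabla G$ is the projection onto $K$. This map is idempotent, so $G$ is centered.

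**The Nuclear Norm.** If a matrix has compact singular value decomposition $X=U\Sigma W^\top$, then the nuclear norm has the same subdifferential at $X$ as at $UW^\top$, and this set contains $UW^\top$. The nuclear norm is therefore centered, and $R_G(X)=UW^\top$.

**The Maximum.** If $G(x)=\max_ix_i$, then $\partial G(x)$ consists of the probability vectors supported on the largest coordinates of $x$. The uniform such vector satisfies (1).

**Non-example: Obtuse Triangles.** Let $G(x)=\max_i\langle a_i,x\rangle$, where $a_1,a_2,a_3\in\mathbb R^2$ are unit vectors forming an obtuse triangle. The origin is the only point whose subdifferential contains the whole triangle, and it lies outside the triangle. Hence (1) fails at $x=0$.

### 3.1 Polyhedral Functions

Call $G$ *polyhedral* if it is a maximum of finitely many affine functions. We recall the associated geometry (Aurenhammer, 1987; Ziegler, 1995).

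The polytopes $\sigma=\partial G(x)$ are the cells of a subdivision $\mathcal D(G)$ of a convex polytope, known as a *regular* or *weighted Delaunay* subdivision. The polyhedra
$$\sigma^*=\{x:\sigma\subseteq\partial G(x)\}$$
form the dual subdivision of $\mathbb R^n$, known as a *power diagram*. The faces of $\sigma^*$ are the sets $\rho^*$ with $\rho\supseteq\sigma$, and $\operatorname{ri}\sigma^*=\{x:\partial G(x)=\sigma\}$. The affine hulls of $\sigma$ and $\sigma^*$ are orthogonal and have complementary dimensions. They meet in one point $z_\sigma$, the *center* of $\sigma$.

**Definition 2.** A polyhedral function $G$, or its subdivision $\mathcal D(G)$, is *well-centered* if $z_\sigma\in\operatorname{ri}\sigma$ for every cell $\sigma$.

For unweighted Delaunay triangulations, $z_\sigma$ is the circumcenter, and this is the usual notion from mesh generation (VanderZee et al., 2010). A version of the next lemma for seminorms appears in Bungert et al. (2021, Proposition 3.7).

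**Lemma 3.** *If $G$ is well-centered, then $\partial G(z_\sigma)=\sigma$ for all cells $\sigma$. Hence $G$ is centered, and $R_G=z_\sigma$ on $\operatorname{ri}\sigma^*$.*

**Proof.** We must show that $z_\sigma\in\operatorname{ri}\sigma^*$. Let $\rho^*$ be a facet of $\sigma^*$ and put $\ell(x)=\langle x-z_\rho,z_\rho-z_\sigma\rangle$. Both centers lie in $\rho$, so $\ell$ vanishes on $\rho^*$. For $x\in\sigma^*$ and $x'\in\rho^*$, monotonicity gives $\ell(x)=\langle x-x',z_\rho-z_\sigma\rangle\le0$. Also $\ell(z_\sigma)=-\|z_\rho-z_\sigma\|^2<0$.

Thus $\ell\le0$ is the inequality defining this facet within the affine hull of $\sigma^*$, and $z_\sigma$ satisfies it strictly. This holds for every facet. ∎

## 4. Limits of Conservative Iterates

We now answer Question 1, under the following assumptions.

**Assumption 1.** The gradient $\nabla f$ is $\beta$-Lipschitz, $0<\gamma<1/\beta$, and every forward orbit of $V$ is bounded.

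**Assumption 2.** Either $V$ is $\infty$-conservative, or $f$ is $\mathcal C^2$ and $V$ is $k$-conservative for infinitely many $k$.

Since $\gamma\beta<1$, the map $V$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$, and
$$f(V(x))\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2.\tag{3}$$
In particular, orbits are automatically bounded if $f$ is coercive. By (3), the limit points of an orbit are critical and share one value of $f$.

The first case of the next lemma adapts the lifting argument of Charles and Rush (2021, Proposition 5).

**Lemma 4.** *Under Assumptions 1 and 2, infinitely many iterates $V^k$ are gradients of convex functions.*

**Proof.** Suppose that $V$ is $\infty$-conservative. Bi-Lipschitz maps preserve null sets, so by Rademacher's theorem
$$J(V^{k+1})(x)=J(V)(V^k(x))\,J(V^k)(x)$$
almost everywhere, with all three matrices symmetric. A product of two positive definite matrices has positive eigenvalues. By induction, $J(V^k)\succ0$ almost everywhere. As $V^k$ is Lipschitz, its potential is convex.

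Now suppose that $f$ is $\mathcal C^2$ and $V$ is $k$-conservative. Then $J(V^k)$ is continuous, symmetric and invertible. At a critical point it equals $J(V)^k\succ0$. By connectedness it is positive definite everywhere. ∎

**Theorem 5.** *Under Assumptions 1 and 2, every orbit converges, and $V^\infty=R_G$ for a centered function $G$, unique up to an additive constant. Moreover:*

1. *$Z=\{z:z\in\partial G(z)\}$. The function $F=\frac12\|\cdot\|^2-G$ satisfies*
$$F(x)=\min_{z\in Z}\Big(F(z)+\tfrac12\|x-z\|^2\Big),\tag{4}$$
*and the minimum is attained at $z=V^\infty(x)$.*
2. *$\partial G(V(x))=\partial G(x)=V(\partial G(x))$ for all $x$.*
3. *$W^u(p)\subseteq\partial G(p)$ for all $p\in Z$.*

**Proof.** For the $k$ given by Lemma 4, write $V^k=\nabla g_k$ with $g_k(0)=0$. Convexity gives
$$\langle V^k(0),x\rangle\le g_k(x)\le\langle V^k(x),x\rangle,$$
so the $g_k$ are pointwise bounded. Along some infinite set $S$ of indices, they converge locally uniformly to a convex function $G$ (Rockafellar, 1970, Theorem 10.9). We have
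$$y\in\partial G(x)\iff\text{there are }x_k\to x\text{ with }V^k(x_k)\to y\quad(k\in S).\tag{5}$$
For the backward implication, pass to the limit in the gradient inequality for $g_k$. This also works along any subsequence of $S$. For the forward implication, let $x_k$ minimize $g_k(w)-\langle y,w\rangle+\frac12\|w-x\|^2$ over $w$. The limit of these convex functions has the unique minimizer $x$, so $x_k\to x$ and $V^k(x_k)=y+x-x_k\to y$.

Taking $x_k=V^{-k}(y)$ in (5) proves item 3. Combining (5) with (3) gives
$$y\in\partial G(x)\implies f(y)\le f(x).\tag{6}$$

Next, replacing $x_k$ by $V^{\pm1}(x_k)$ in (5) shows that $\partial G(V(x))=V(\partial G(x))$. Since $V$ is a bijection fixing $Z$ pointwise, $\partial G(V(x))$ and $\partial G(x)$ contain the same critical points.

Wherever $G$ is differentiable, $\nabla G(x)$ is a limit point of the orbit of $x$, and so lies in the closed set $Z$. Every subdifferential is the closed convex hull of limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). Hence every subdifferential is the convex hull of the critical points that it contains. This proves item 2.

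Fix $x$. Let $p$ be a limit point of $V^k(x)$ along $S$, so that $p\in\partial G(x)$. Let $q$ be any limit point of the full orbit. By item 2 and closedness of the graph, $\partial G(x)\subseteq\partial G(q)$. The choice $q=p$ shows that $G$ is centered and that $p=R_G(x)$. Applying this to constant orbits shows that $z\in\partial G(z)$ for all $z\in Z$.

We now show that $q=p$. We know that $p,q\in\partial G(q)$ and $p\in\partial G(p)$. The midpoint $w=(p+q)/2$ therefore satisfies $w\in\partial G(q)$ and $p\in\partial G(w)=\partial G(V(w))$. By (3) and (6),
$$f(p)\le f(V(w))\le f(w)\le f(q)=f(p).$$
So $w$ is critical, and $w\in\partial G(w)$. Since $p\in\partial G(q)$, monotonicity yields
$$0\le\langle w-q,w-p\rangle=-\tfrac14\|p-q\|^2.$$
Thus the orbit converges to $R_G(x)$. Uniqueness holds because $R_G=\nabla G$ almost everywhere.

Finally, if $z\in\partial G(z)$, then $z=R_G(z)=V^\infty(z)$ is critical. For $z\in Z$, the inequality $G(x)\ge G(z)+\langle z,x-z\rangle$ rearranges to $F(x)\le F(z)+\frac12\|x-z\|^2$. Equality holds when $z\in\partial G(x)$, which proves item 1. ∎

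Convergence of the iterates on non-convex losses is usually derived from a Łojasiewicz inequality (Absil et al., 2005). Here conservatism takes its place. It also identifies the limit, most simply when there are no spurious critical points, as under the Polyak–Łojasiewicz condition.

**Corollary 6.** *Suppose that Assumptions 1 and 2 hold and every critical point of $f$ is a global minimizer. Then $Z$ is convex, and $V^\infty$ is the projection onto $Z$.*

**Proof.** Let $z\in Z$ and $y\in\partial G(z)$. Their midpoint $w$ lies in $\partial G(z)$, so it is a minimizer by (6). Hence $w\in\partial G(w)$, and monotonicity gives $\langle w-z,w-y\rangle\ge0$, that is, $y=z$.

By (1), all subdifferentials are now singletons, so $V^\infty=\nabla G$. The closure of the range of $\nabla G$ is convex, and this range is the closed set $Z$. Since $\nabla F=I-V^\infty$ vanishes on $Z$, the function $F$ is constant there. Now apply (4). ∎

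**Remark 7.** The threshold $1/\beta$ cannot be raised. Let $1/\beta<\gamma<2/\beta$, and take a coercive univariate loss with $\beta$-Lipschitz derivative, with $f'(x)=\beta x$ for $x\ge0$, and with a critical point $a<0$. In one dimension $V$ is always $\infty$-conservative. It fixes $0$ and sends the positive number $a/(1-\gamma\beta)$ to $a$. So $V^\infty$ cannot be monotone, whereas every $R_G$ is.

### 4.1 Every Centered Function Occurs

Let $G$ be centered. For $0<t\le\frac12$, put $\Phi_t=\frac{1-t}2\|\cdot\|^2+tG$. This function is strongly convex, so each $u\in\mathbb R^n$ has a unique decomposition
$$u=(1-t)\,x_t(u)+t\,y_t(u),\qquad y_t(u)\in\partial G(x_t(u)),\tag{7}$$
given by $x_t=\nabla\Phi_t^*$. In particular, $x_t$ and $y_t$ are continuous conservative vector fields. This is the parametrization of Minty (1962). We define a loss by
$$f_G=\Phi_{1/2}^*-\tfrac12\|\cdot\|^2,\qquad\nabla f_G=\tfrac12(x_{1/2}-y_{1/2})=I-y_{1/2}.\tag{8}$$
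Monotonicity of $\partial G$ implies that $\nabla f_G$ is $1$-Lipschitz.

We will show that a step of gradient descent on $f_G$ only rescales the parameter $t$ in $y_t$. This requires a description of how (7) depends on $t$. For absolutely one-homogeneous $G$, such a description follows from the nonlinear spectral decomposition of Bungert et al. (2021, Theorem 4.5), and our proof of item 3 below parallels theirs. We do not assume homogeneity.

**Lemma 8.** *Fix $u$, omit it from the notation, and let $p_t=R_G(x_t)$. Then:*

1. *$y_t\to R_G(u)$ as $t\to0$.*
2. *$ty_t=\int_0^tp_r\,dr$.*
3. *For $0<s\le\frac12$, the set $\partial G(x_s)$ contains $y_t$ for every $t\le s$, and contains $p_t$ for almost every $t\le s$.*

**Proof.** Pick $b\in\partial G(0)$. Monotonicity gives $\langle y_t-b,x_t\rangle\geq0$, and hence $(1-t)\|x_t\|\le\|u\|+t\|b\|$. So $x_t$, $y_t$ and $p_t$ are bounded.

For item 1, note that $(1-t)(x_t-u)=t(u-y_t)$. Thus $x_t\to u$, and monotonicity gives $\langle u-y_t,y_t-y\rangle\ge0$ for all $y\in\partial G(u)$. Any limit point of $y_t$ lies in $\partial G(u)$ and satisfies the same inequalities, which characterize $R_G(u)$. This also shows that $R_G$ is Borel measurable.

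For item 2, let $Y(t)=ty_t$. Given $t<s$, put $h=s-t$ and $D=(Y(s)-Y(t))/h$. Consider the convex combinations
$$\tilde y=\frac{ty_t+hp_t}{s},\qquad\tilde x=\frac{(1-s)x_s+hp_s}{1-t}.$$
Clearly $\tilde y\in\partial G(x_t)$. Because $G$ is centered, $y_s$ is a subgradient at both $x_s$ and $p_s$, and hence at $\tilde x$. By (7),
$$\tilde x-x_t=\frac h{1-t}(p_s-D),\qquad y_s-\tilde y=\frac hs(D-p_t).$$
Monotonicity gives $\langle p_s-D,D-p_t\rangle\ge0$, and therefore
$$\|D-p_t\|\le\|p_s-p_t\|.$$
It follows that $Y$ is Lipschitz, $x_t$ is continuous in $t$, and $p_t$ is measurable. At a Lebesgue point $t$ of $r\mapsto p_r$, we have $\liminf_{s\downarrow t}\|p_s-p_t\|=0$. Hence $Y'(t)=p_t$ almost everywhere. Since $Y(t)\to0$ as $t\to0$, item 2 follows.

For item 3, fix $s$ and define
$$\Delta(t)=t\big(G^*(y_t)+G(x_s)-\langle x_s,y_t\rangle\big)\ge0.$$
Then $\Delta(t)=\max_xL(t,x)$, where
$$L(t,x)=\langle x-x_s,Y(t)\rangle-t\big(G(x)-G(x_s)\big).$$
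The maximum is attained at $x_t$. These maximizers are bounded, so $\Delta$ is Lipschitz. The function $\Delta-L(\cdot,x_t)$ is minimized at $t$, so almost everywhere
$$\Delta'(t)=G(x_s)-G(x_t)-\langle p_t,x_s-x_t\rangle\ge0.$$
As $\Delta(s)=0$, the function $\Delta$ vanishes on $(0,s]$. The equations $\Delta(t)=0$ and $\Delta'(t)=0$ say, respectively, that $y_t$ and $p_t$ belong to $\partial G(x_s)$. ∎

**Theorem 9.** *Let $G$ be centered, $0<\gamma<1$, and $V=I-\gamma\nabla f_G$. With $t_j=\frac12(1+\gamma)^{-j}$, we have*
$$V^k=(1-\gamma)^kI+\gamma\sum_{j=0}^{k-1}(1-\gamma)^{k-1-j}\,y_{t_j}.\tag{9}$$
*Consequently, $V$ is $\infty$-conservative and $V^\infty=R_G$.*

**Proof.** Fix $u$, and take $t>0$ with $t'=(1+\gamma)t\le\frac12$. By (7) and (8), $V(u)=\frac{1-\gamma}2x_{1/2}+\frac{1+\gamma}2y_{1/2}$. Item 2 of Lemma 8 rewrites this as
$$V(u)=(1-t')x'+t'y_t,\qquad(1-t')x'=\frac{1-\gamma}2x_{1/2}+(1+\gamma)\int_t^{1/2}p_r\,dr.\tag{10}$$
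The weights in the last expression total $1-t'$. So $x'$ is an average of $x_{1/2}$ and the points $p_r$ with $t\le r\le\frac12$.

By item 3 of Lemma 8 and (1), we have $y_t\in\partial G(x_r)\subseteq\partial G(p_r)$ for all these $r$. Hence $y_t\in\partial G(x')$. Uniqueness in (7) now gives
$$y_{(1+\gamma)t}\circ V=y_t.$$
By induction, $y_{1/2}\circ V^j=y_{t_j}$. Therefore $V^{j+1}=(1-\gamma)V^j+\gamma y_{t_j}$, which proves (9). Each term in (9) is conservative, and $y_{t_j}\to R_G$ pointwise by item 1 of Lemma 8. ∎

For example, if $G(x)=\max_ix_i$, then $y_t(u)=\Pi(u/t)$, where $\Pi$ is the projection onto the probability simplex. The map $u\mapsto(1-\gamma)u+\gamma\Pi(2u)$ is thus $\infty$-conservative, with $2^n-1$ fixed points.

## 5. Conservatism and Morse Losses

We turn to Question 2, beginning with the necessary condition.

**Theorem 10.** *Let $f$ be a Morse loss satisfying Assumptions 1 and 2. Then the function $G$ of Theorem 5 is polyhedral and well-centered. The map $\sigma\mapsto z_\sigma$ is a bijection from $\mathcal D(G)$ to $Z$, the Morse index of $z_\sigma$ is $\dim\sigma$, and*
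$$W^s(z_\sigma)=\operatorname{ri}\sigma^*,\qquad W^u(z_\sigma)=\operatorname{ri}\sigma.$$

**Proof.** Since $Z$ is finite, (4) shows that $G$ is polyhedral.

Let $p\in Z$. The matrix $J(V)(p)$ is positive definite and has no eigenvalue $1$. Its contracting and expanding subspaces $E^s$ and $E^u$ are orthogonal complements, and $\dim E^u$ is the index of $p$. By the stable manifold theorem (Shub, 1987), $W^s(p)$ and $W^u(p)$ contain $\mathcal C^1$ submanifolds through $p$ with tangent spaces $E^s$ and $E^u$.

If $x\in W^s(p)$, then $p\in\partial G(x)$. For $y\in\partial G(p)$, monotonicity gives $\langle x-p,p-y\rangle\ge0$, with equality at $x=p$. Differentiating along the stable manifold shows that $p-y\perp E^s$. Together with item 3 of Theorem 5, this gives
$$W^u(p)\subseteq\partial G(p)\subseteq p+E^u.$$
The unstable manifold therefore contains a neighborhood of $p$ in $p+E^u$. So $p\in\operatorname{ri}\partial G(p)$, and $\dim\partial G(p)$ is the index of $p$.

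Now take a cell $\sigma$, a point $x\in\operatorname{ri}\sigma^*$, and $p=V^\infty(x)$. By (1), $\sigma$ is a face of $\partial G(p)$ containing the relative interior point $p$. Hence $\sigma=\partial G(p)$ and $p=z_\sigma\in\operatorname{ri}\sigma$. This proves everything except the formula for $W^u$.

Let $y\in\operatorname{ri}\sigma$. Its backward orbit stays in the compact set $\sigma$, by item 2 of Theorem 5. By (3), the gradients and step lengths along this orbit tend to zero. As $Z$ is finite, the orbit converges to some $z_\tau\in\sigma$, so $\tau$ is a face of $\sigma$. Since $y\in W^u(z_\tau)\subseteq\tau$, we get $\tau=\sigma$.

Thus $\operatorname{ri}\sigma\subseteq W^u(z_\sigma)\subseteq\sigma$. Applying the first inclusion to the proper faces of $\sigma$ excludes its relative boundary from $W^u(z_\sigma)$. ∎

In particular, a Morse loss satisfying Assumption 1 with even one non-convex basin has only finitely many conservative iterates.

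Power diagrams are known to describe optimal transport to finite sets (Aurenhammer et al., 1998), and Bozorgnia (2026) uses this to test whether the flow map of a diffusion model is optimal. The stable manifolds of distance functions to finite sets were studied by Giesen and John (2008). In Theorem 10 the loss is not given in advance, and conservatism forces both dual subdivisions as well as their well-centeredness.

### 5.1 Smooth Realizations

We now show that there is no further obstruction. Let $G$ be well-centered, and let $P_\sigma$ be the orthogonal projection onto the linear space parallel to $\sigma$. By (7), the polyhedra $M_\sigma=\frac12(\sigma^*+\sigma)$ cover $\mathbb R^n$, and $u\in M_\sigma$ exactly when $x_{1/2}(u)\in\sigma^*$ and $y_{1/2}(u)\in\sigma$. Orthogonality of $\sigma$ and $\sigma^*$ gives
$$\nabla f_G(u)=(I-2P_\sigma)(u-z_\sigma)\qquad(u\in M_\sigma).\tag{11}$$
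The sets $M_\sigma$ form the mixed complex of Edelsbrunner (1999), and $f_G$ is, up to normalization, the piecewise quadratic function defining his skin surfaces.

Since $\infty$-conservatism is not preserved by addition, convolution need not preserve it either. It does so here because each step of gradient descent moves down the face order of $\mathcal D(G)$.

**Lemma 11.** *Let $0<\gamma<1$ and $V_G=I-\gamma\nabla f_G$. If $V_G(M_\sigma)$ meets $M_\tau$, then $\tau\subseteq\sigma$.*

**Proof.** We use one fact twice: if an average of points of a polyhedron lies in a face, then almost all of those points lie in that face. Let $u\in M_\sigma$ and $V_G(u)\in M_\tau$.

By Lemma 8, $y_{1/2}$ is the average of the points $p_r$ for $0<r\le\frac12$, and almost all of them lie in $\partial G(x_{1/2})$. This average lies in the face $\sigma$. So $p_r\in\sigma$ for almost every $r$.

Next apply (10) with $t'=\frac12$, so that $x'=x_{1/2}(V_G(u))\in\tau^*$. The points averaged in (10) lie in $\{x:y_t\in\partial G(x)\}$. This is a cell of the power diagram, so it meets $\tau^*$ in a face. Hence $p_r\in\tau^*$ for almost every $r\in(t,\frac12)$.

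Choose $r$ with $p_r\in\sigma\cap\tau^*$. By Lemma 3, $p_r=z_\rho$ for some cell $\rho$, and $\tau\subseteq\partial G(z_\rho)=\rho$. Since $z_\rho\in\sigma\cap\operatorname{ri}\rho$, we also have $\rho\subseteq\sigma$. ∎

**Theorem 12.** *Let $G$ be well-centered and $0<\gamma_0\le\gamma_1<1$. There is a coercive $\mathcal C^\infty$ Morse loss $f$ with $1$-Lipschitz gradient such that, for every $\gamma\in[\gamma_0,\gamma_1]$, the map $V=I-\gamma\nabla f$ is $\infty$-conservative and $V^\infty=R_G$. Its stable and unstable manifolds are the sets $\operatorname{ri}\sigma^*$ and $\operatorname{ri}\sigma$ for $\sigma\in\mathcal D(G)$.*

**Proof.** If $\tau\not\subseteq\sigma$, then the polyhedra $M_\tau$ and
$$V_G(M_\sigma)=\tfrac{1-\gamma}2\sigma^*+\tfrac{1+\gamma}2\sigma$$
are disjoint by Lemma 11, and so lie at positive distance. Writing $\sigma^*$ as the sum of a polytope and a cone shows that this distance is continuous in $\gamma\in(0,1)$. Let $\delta>0$ be a lower bound over all such pairs and all $\gamma\in[\gamma_0,\gamma_1]$.

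For $0<\varepsilon<\delta/4$, define the non-empty sets
$$N(u)=\{\sigma:\operatorname{dist}(u,M_\sigma)\le\varepsilon\}.$$
The point $z_\sigma\in M_\sigma$ is fixed by $V_G$, so by Lemma 11 it lies in no other $M_\tau$. We may therefore choose $\varepsilon$ so that $N(u)=\{\sigma\}$ for all $u$ near $z_\sigma$.

Let $f$ be the convolution of $f_G$ with a smooth, even probability density supported in the ball of radius $\varepsilon$. Then $\nabla f$ is $1$-Lipschitz and $\|\nabla f-\nabla f_G\|\le\varepsilon$. By (8), $f_G\ge\frac14\|\cdot\|^2-\frac12G$, so $f$ is coercive.

*Conservatism.* We claim that
$$\sigma\in N(u),\quad\tau\in N(V^j(u)),\quad j\ge1\quad\implies\quad\tau\subseteq\sigma.\tag{12}$$
By transitivity it suffices to treat $j=1$. Take $u'\in M_\sigma$ within $\varepsilon$ of $u$. Since $V_G$ is $2$-Lipschitz, $\|V(u)-V_G(u')\|\le3\varepsilon$. The distance from $V_G(M_\sigma)$ to $M_\tau$ is then at most $4\varepsilon<\delta$, which proves (12).

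By (11), the Hessian of $f$ at $u$ is a convex combination of the matrices $I-2P_\sigma$ with $\sigma\in N(u)$. Projections onto nested subspaces commute. By (12), the Hessians along any orbit thus commute pairwise. The chain rule shows that $J(V^k)$ is symmetric, so $V^k$ is conservative by the Poincaré lemma.

*Critical points.* If $V(u)=u$, then (12) forces $N(u)$ to consist of a single cell $\sigma$. Whenever $N(u)=\{\sigma\}$, the gradient of $f$ agrees with (11) near $u$, because convolution with an even density preserves affine maps. So the critical points of $f$ are exactly the centers $z_\sigma$, with Hessians $I-2P_\sigma$. In particular, $f$ is Morse.

*The limit map.* Fix $\gamma$. By Theorem 10, $V^\infty=R_H$ for some well-centered $H$. Comparing indices, the cell $\sigma'=\partial H(z_\sigma)$ has the same dimension as $\sigma$, and the two subdivisions have the same vertices.

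If $v$ is a vertex of $\sigma'$, then its open basin meets $\operatorname{ri}\sigma'=W^u(z_\sigma)$. So some orbit runs from $z_\sigma$ to $v$, and (12) gives $v\in\sigma$. Hence $\sigma'\subseteq\sigma$ and $\operatorname{ri}\sigma'\subseteq\operatorname{ri}\sigma$. Both families of relative interiors partition the same polytope, so $\sigma'=\sigma$.

On $\sigma$, both $G^*$ and $H^*$ equal $\langle z_\sigma,\cdot\rangle$ up to a constant. Their difference is therefore constant on each cell, and hence on their common domain. Thus $R_H=R_G$, and Theorem 10 gives the last assertion. ∎

The link between commuting Hessians and compositions of gradient maps, used above, also underlies the work of Frisch et al. (2012) on flows in cosmology.

### 5.2 Which Complexes Occur

In the setting of Theorem 10, we call $\mathcal D(G)$ the *Morse complex* of $f$. Its vertices are the local minimizers, its edges correspond to saddles of index one, and so on. A polytopal complex is *realizable* if it is combinatorially isomorphic to such a Morse complex. By Theorems 10 and 12, this is the same as being isomorphic to a well-centered subdivision, and the loss can then be chosen $\mathcal C^\infty$ with all iterates conservative. This lets us apply results from discrete geometry.

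**Theorem 13.**

1. *All polytopal subdivisions of $d$-dimensional polytopes are realizable if and only if $d\le2$.*
2. *All combinatorial types of $d$-polytopes occur as cells of realizable complexes if and only if $d\le3$.*
3. *A loss as in Theorem 10 with $m$ local minimizers has at most $2^m-1$ critical points, and this is attained. For fixed $n$, it has $O(m^{\lceil n/2\rceil})$ critical points. This order is attained when $n$ is even or $n=3$.*

**Proof.** For item 1, a subdivided segment is an unweighted Delaunay subdivision whose edges are centered at their midpoints. The planar case is proved in Appendix A. Regular subdivisions are shellable (Ziegler, 1995, Chapter 8), while a tetrahedron has a non-shellable triangulation (Rudin, 1958). This triangulation and its iterated cones settle $d\ge3$.

For item 2, a polytope is called *perfectly centered* if the projection of the origin onto the affine hull of each face lies in the relative interior of that face. Equivalently, its support function is well-centered. Every combinatorial polytope of dimension at most three has such a realization: use regular polygons in dimension two, and Dobbins (2017, Theorem 3.4) in dimension three.

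Conversely, let $\tau$ be a face of a cell $\sigma$ in a well-centered subdivision. Then $z_\sigma\in\sigma^*\subseteq\tau^*$, so $z_\tau$ is the projection of $z_\sigma$ onto the affine hull of $\tau$. Hence $\sigma-z_\sigma$ is perfectly centered. Dobbins (2017) constructs a combinatorial $4$-polytope with no perfectly centered realization. Neither it nor any iterated pyramid over it can be a cell.

For item 3, each cell is determined by its non-empty vertex set, and $G(x)=\max_{i\le m}x_i$ gives equality. The cells also lift to faces of a polytope in $\mathbb R^{n+1}$ with $m$ vertices, so the Upper Bound Theorem (Ziegler, 1995, Chapter 8) gives the second estimate. For even $n$ and for $n=3$, Edelsbrunner and Pach (2023, Sections 2 and 3) construct Delaunay subdivisions with $\Theta(m^{\lceil n/2\rceil})$ cells, each containing its circumcenter in its relative interior. ∎

Without conservatism, no bound like item 3 holds for $n\ge2$, since one can create pairs of critical points of indices one and two without adding minimizers.

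## 6. Convergence in Federated Learning

We now consider (2) with $k=\infty$, so that every client trains to convergence. The server vector field may be discontinuous, but (4) supplies an explicit surrogate loss. No convexity or similarity of the clients is needed.

**Theorem 14.** *Suppose that every client satisfies Assumptions 1 and 2. Let $F_c$ be the function in (4) for client $c$, and put $F_s=C^{-1}\sum_cF_c$. For $k=\infty$ and $0<\eta<2$, the iterates (2) satisfy*
$$F_s(x_{t+1})\le F_s(x_t)-\eta\big(1-\tfrac\eta2\big)\|V_s(x_t)\|^2.$$
*In particular, every periodic orbit is a fixed point. If $\eta=1$ and each client has at most $m$ critical points, then for fixed $n$ a fixed point is reached within $O((Cm^2)^n)$ rounds.*

**Proof.** Let $p_c=V_c^\infty(x_t)$. By (4), the quadratic
$$Q(x)=\frac1C\sum_c\Big(F_c(p_c)+\tfrac12\|x-p_c\|^2\Big)$$
bounds $F_s$ from above, with equality at $x_t$. Its Hessian is $I$, and $\nabla Q(x_t)=V_s(x_t)$. Evaluating $Q$ at $x_{t+1}$ gives the inequality.

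For the last claim, each $G_c=\frac12\|\cdot\|^2-F_c$ is a maximum of at most $m$ affine functions. The signs of their pairwise differences determine the cell $\partial G_c(x)$, whose center is $V_c^\infty(x)$ by (1). For $\eta=1$, the server map is therefore constant on each face of an arrangement of at most $Cm^2$ hyperplanes. It takes $O((Cm^2)^n)$ values, and no value repeats until a fixed point is reached. ∎

This clarifies the cycling example of Charles and Rush (2021, Appendix C), whose clients have elliptical wells surrounded by a plateau. By (4), we have $|F(z)-F(z')|\le\frac12\|z-z'\|^2$ on $Z$, so $F$ is constant along rectifiable curves of critical points. On the boundary of the basin of a minimizer $v$, we also have $F(x)=F(v)+\frac12\|x-v\|^2$. Under our assumptions, the rim of such a well would have to be a circle.

## 7. Summary and Open Problems

We have characterized the limit maps of gradient descent with conservative iterates (Section 4), and the stable and unstable manifolds of the corresponding smooth Morse losses (Section 5). These results classify limit maps and basins. They do not classify the losses themselves, many of which share a limit map. Several questions remain.

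### 7.1 The Geometric Perspective

Theorem 12 relies on compactly supported smoothing, at a scale that depends on $\gamma_0$. Which well-centered subdivisions come from a real-analytic loss at a single learning rate? Which non-polyhedral centered functions come from $\mathcal C^\infty$ losses?

### 7.2 The Optimization Perspective

The surrogate in Theorem 14 ranks a client's minimizers by the weights $F_c(z)$, which are determined by the positions of the basin boundaries. It would be useful to know when a small value of $F_s$ guarantees a small average loss. We also do not know whether the bound on the number of rounds is close to sharp.

### 7.3 The Dynamical Systems Perspective

For $\gamma>1/\beta$, the map $V$ can fold space, and Remark 7 shows that our classification fails. Must the basin boundaries of an $\infty$-conservative map with hyperbolic periodic points still consist of flat pieces?

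## Appendix A. Realizing Planar Subdivisions

We prove that every polytopal subdivision of a convex polygon is isomorphic to a well-centered one. The first two steps are an instance of the variational method for circle patterns (Colin de Verdière, 1991; Bobenko and Springborn, 2004). We include them because we need the boundary to remain convex.

**Choosing radii.** For each polygon $T$ of the subdivision and each vertex $v$ of $T$, let $\theta_{vT}\in(0,\pi)$ be the angle of $T$ at $v$. Choose $\psi_{vT}:\mathbb R\to\mathbb R$ with
$$\psi_{vT}'(s)=2\arctan(e^s)-\theta_{vT}.$$
Each $\psi_{vT}$ tends to $+\infty$ in both directions. Consider $\sum_{v\in T}\psi_{vT}(s_T-s_v)$, summed over all incident pairs, as a function of real variables $s_v$ and $s_T$. It is coercive in the vector of differences, which ranges over a linear space. It therefore has a minimizer.

At a minimizer, put $r_v=e^{s_v}$, $r_T=e^{s_T}$ and $\alpha_{vT}=2\arctan(r_T/r_v)$. The first-order conditions say that the angles $\alpha_{vT}$ have the same sums as the angles $\theta_{vT}$, both around each vertex and within each polygon.

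**Assembling the subdivision.** For each incident pair, form a kite with two sides of length $r_v$ meeting at $v$, two sides of length $r_T$ meeting at a point $o_T$, and right angles at its other corners. Its angles at $v$ and $o_T$ are $\alpha_{vT}$ and $\pi-\alpha_{vT}$.

For fixed $T$, the angles at $o_T$ sum to $2\pi$. The kites thus form a convex polygon $\widehat T$ circumscribed about a circle with center $o_T$ and radius $r_T$. Each edge $vw$ has length $r_v+r_w$ and touches the circle at distance $r_v$ from $v$. These lengths do not depend on $T$, so the polygons can be glued in the original pattern.

The result is a flat disc with the original boundary angles. Being simply connected, it has an orientation-preserving local isometry to the plane. Its boundary maps to a closed polygonal curve with non-negative turning angles totaling $2\pi$, which is the boundary of a convex polygon $P$ traversed once.

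A generic point has as many preimages as its winding number, namely one inside $P$ and none outside. The map is open on the interior of the disc, so it is a homeomorphism onto $P$. We obtain a subdivision of $P$ isomorphic to the original one.

**Constructing the function.** On $\widehat T$, define
$$h(y)=\tfrac12\big(\|y\|^2-\|y-o_T\|^2+r_T^2\big).$$
This is affine, with gradient $o_T$. At a vertex $v$ we have $\|v-o_T\|^2=r_v^2+r_T^2$, so $h(v)=\frac12(\|v\|^2-r_v^2)$ does not depend on $T$. Thus $h$ is continuous on $P$.

Across an interior edge, the gradient of $h$ jumps by a positive multiple of the normal in the direction of crossing, because the two circles touch that edge at the same point. Hence $h$ is convex, and its maximal domains of affinity are exactly the polygons $\widehat T$.

Extend $h$ by $+\infty$ outside $P$ and let $G=h^*$. Then $G$ is polyhedral, and $\mathcal D(G)$ is the subdivision just constructed. The center of $\widehat T$ is $o_T$. The center of an edge of $\widehat T$ is the projection of $o_T$ onto that edge, which is the point of tangency. Each vertex is its own center. All centers lie in the relative interiors of their cells, so $G$ is well-centered. ∎
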